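# Which Second-Order Data Are Compatible with Strong Lipschitz Stability under MFCQ?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under MFCQ, the first and second derivatives of a nonlinear program at a stationary point do not determine whether this point is strongly Lipschitz stable. We ask for the sharpest stability conditions that can be written in these derivatives, assuming Kojima's second-order condition. The sharpest sufficient condition is a linear independence condition. The sharpest necessary condition for $C^r$ programs is membership in the set $S^r$ of second-order data of stable $C^r$ programs. We compute it when the active gradients satisfy only one linear relation. If the dimensions may be large, the traces of $S^r$ on line segments are exactly the Suslin sets for each $2\le r\le\infty$, and exactly the $F_\sigma$ sets for real analytic programs. So, in suitable fixed dimensions, the sharpest necessary condition for $C^2$ programs is not a Borel condition, even for strongly convex data. The proof encodes polynomial systems of differential equations in second-order data.

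**Key words.** Stationary solutions, strong Lipschitz stability, second-order conditions, constant rank, universality, Suslin sets.

**AMS classification.** 90C31, 49K40, 58A20, 03E15.

## 1 Introduction

We consider the programs

$$\mathrm P(a,b):\quad \min\{f(x)-\langle a,x\rangle \mid g(x)\le b\},\qquad (a,b)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$

near $x=0$, where $f(0)=0$ and $g(0)=0$. The functions are of class $C^r$ with $r\in\{2,3,\dots,\infty,\omega\}$, and $C^\omega$ means real analytic. Let $X(a,b)$ be the set of stationary solutions in the Karush-Kuhn-Tucker sense. We call $(f,g)$ *stable* if $X$ is strongly Lipschitz stable at the origin, i.e., if it has a single-valued Lipschitz localization around $((0,0),0)$. Put

$$A=Dg(0),\qquad Y^0=\{y\ge0\mid Df(0)+y^{\mathsf T}A=0\},$$

$$Q(y)=D^2f(0)+\sum_i y_iD^2g_i(0),\qquad K(y)=\{u\mid y_iA_iu=0\ \forall i\}.$$

The *jet* of a function is its Taylor polynomial of order two at $0$. The jet $\mathsf P$ of $(f,g)$ is thus a program with quadratic functions. Every $C^r$ pair with this jet is called a $C^r$ *completion* of $\mathsf P$.

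**General Assumption.** Jets of programs are *admissible*: $Y^0\neq\emptyset$, the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds, i.e., $Ae<0$ for some $e$, and

$$Q(y)\text{ is positive definite on }K(y)\text{ for each }y\in Y^0. \tag{2}$$

Condition (2) is due to Kojima [8]. It makes $0$ a local minimizer, and for local minimizers under MFCQ it is necessary for stability, see [7, Section 5.4].

If the rows of $A$ are independent, then (2) implies stability, by Robinson [14]. Independence can be replaced by Janin's constant rank condition [5], see Ralph and Dempe [13] and, for variational conditions, Lu [10]. That condition involves a whole neighborhood of $0$. Klatte and Kummer [7] characterized stability under MFCQ alone by means of sequences. They also showed that a stable and an unstable convex polynomial program can share their derivatives up to any given order. Gfrerer and Mordukhovich [4] found a similar second-order effect for tilt stability. The recent characterization of full stability by Benko and Rockafellar [1] likewise uses information from neighboring points.

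These results rule out a condition on the jet that is both necessary and sufficient. They leave open how good a one-sided condition can be. The best sufficient condition says that *every* completion is stable. The best necessary condition for $C^r$ programs says that the jet belongs to

$$S^r=S^r(n,m)=\{\mathsf P \text{ admissible}\mid \mathsf P\text{ has a stable }C^r\text{ completion}\}.$$

Our aim is to determine the nature of these two conditions.

They turn out to be very different. The first is elementary, and so is the second if $\operatorname{rank}A=m-1$ (Section 2). In general, membership in $S^r$ can express the local solvability of any polynomial system of first-order differential equations with a prescribed Taylor polynomial of order four (Section 3). In Section 4 we prove the main result, Theorem 4.1. It says that, with $n$ and $m$ allowed to be large, the traces of $S^r$ on segments are exactly the Suslin sets if $2\le r\le\infty$, and exactly the $F_\sigma$ sets if $r=\omega$. Consequences are drawn in Section 5.

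**Origin of the methods.** Theorem 3.1 is in the spirit of Mnëv's universality theorem [11], which concerns patterns of linear dependence. Patterns of algebraic dependence were recently used by Boege and Yashfe [2] to encode Diophantine problems. Here the patterns are functional dependences among germs with given jets. Lemma 3.4 uses the classical argument for additive separability, cf. Leontief [9]. Storing data in the digits of a frequency, as in Lemma 4.2, is a known device, see e.g. [12]. The use of Euler operators to impose conditions on Taylor coefficients in Lemma 4.3 follows Denef and Lipshitz [3], and the integral in its proof is of the type used in Sternberg's linearization theory [15].

**Suslin sets.** A Suslin (or analytic) set is a continuous image of a Polish space. This class contains the Borel sets and is closed under countable unions and intersections and under continuous preimages. Each Suslin subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]^2$, and some of them are not Borel. See [6, Section 14].

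## 2 Conditions in Terms of Ranks

Our starting point is the following result, specialized to admissible jets.

**Theorem 2.1** ([7, Theorem 3.1, formula (16) and Corollary 5.3]) *A completion $(f,g)$ is unstable if and only if there are $y\in Y^0$, $u\in K(y)\setminus\{0\}$ and sequences $x^k\to0$, $\alpha^k\in\mathbb R^m$ with*

$$\alpha_i^kA_iu\ge0\ \ \forall i,\qquad Q(y)u+Dg(x^k)^{\mathsf T}\alpha^k\to0. \tag{3}$$

◇

Put $J(u)=\{i\mid A_iu=0\}$ and

$$\mathcal I=\{J(u)\mid u\in K(y)\setminus\{0\},\ y\in Y^0\}.$$

This family depends only on first derivatives at $0$. The *rank* of a list of functions means the rank of its Jacobian, and *constant* means constant near $0$. By lower semicontinuity, a rank is constant as soon as it does not exceed its value at $0$ nearby.

**Lemma 2.2** *A completion is stable if and only if $g_J=(g_i)_{i\in J}$ has constant rank for each $J\in\mathcal I$.* ◇

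**Proof.** Let the ranks be constant, suppose (3), and put $J=J(u)$. There are $u^k\to u$ with $Dg_J(x^k)u^k=0$. For $i\notin J$ and large $k$, the number $Dg_i(x^k)u^k$ has the sign of $A_iu$. Multiplying (3) by $u^k$ therefore gives $\langle u,Q(y)u\rangle\le0$, contrary to (2).

Conversely, let $J\in\mathcal I$ arise from $y$, so that $\ker A_J\subset K(y)$. Suppose $\operatorname{rank}Dg_J(x^k)>\operatorname{rank}A_J$ with $x^k\to0$. Along a subsequence, the row spaces of $Dg_J(x^k)$ converge to a subspace $W$ with $\dim W>\operatorname{rank}A_J$. Then $\dim\ker A_J>\dim(\mathbb R^n/W)$, so $Q(y)u\in W$ for some nonzero $u\in\ker A_J$. Hence (3) holds with suitable $\alpha^k$ supported in $J$. □

**Theorem 2.3** *Let $\mathsf P$ be admissible and let $r$ be arbitrary.*

*(i) All $C^r$ completions of $\mathsf P$ are stable if and only if $A_J$ has independent rows for each $J\in\mathcal I$.*

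*(ii) Let $\ker A^{\mathsf T}=\mathbb R\eta$ with $\eta\ne0$, and put $H=\sum_i\eta_iD^2g_i(0)$. Then $\mathsf P\in S^r$ if and only if*

$$Hu=0\quad\text{whenever } y\in Y^0,\ u\in K(y)\text{ and }\eta_iA_iu=0\ \forall i. \tag{4}$$

◇

**Proof.** (i) Sufficiency follows from Lemma 2.2. Let $J=J(u)\in\mathcal I$ have dependent rows, and let $(f,g)$ be a stable completion. Choose a row basis $I\subset J$ and $j\in J\setminus I$. Near $0$, the row space of $Dg_I(x)$ contains $Dg_j(x)$ but not $u^{\mathsf T}$. Adding $\langle u,x\rangle^3$ to $g_j$ thus raises the rank of $g_J$ wherever $\langle u,x\rangle\ne0$. This gives an unstable completion.

(ii) The set $J_0=\operatorname{supp}\eta\cup\operatorname{supp}y$ is the same for all $y\in Y^0$, and (4) says $\ker A_{J_0}\subset\ker H$.

Let a completion be stable, let $0\ne u\in\ker A_{J_0}$ and let $d\in\mathbb R^n$. By Lemma 2.2 there are $u_t\in\ker Dg_{J(u)}(td)$ with $u_t\to u$ as $t\to0$. Thus $0=\eta^{\mathsf T}Dg(td)u_t=t\,d^{\mathsf T}Hu+o(t)$, and (4) follows.

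Now assume (4). Take $j$ with $\eta_j\ne0$ and put $I=J_0\setminus\{j\}$. Since $\ker A_I=\ker A_{J_0}$, we have $\frac12x^{\mathsf T}Hx=B(A_Ix)$ for some quadratic form $B$. Keep all functions of $\mathsf P$ except $g_j$, and define $g_j$ by $\sum_i\eta_ig_i=B(g_I)$. This is a polynomial completion. Every $J\in\mathcal I$ with dependent rows contains $J_0$, so $g_J$ has rank at most $|J|-1=\operatorname{rank}A_J$ everywhere. Lemma 2.2 applies. □

**Example 2.4** The jet $f=x_1^2+x_2$, $g_1=-x_2$, $g_2=cx_1^2-x_2$ with $c\ge0$ is admissible. Condition (4) means $c=0$. So the instability in [7, Example 3.10], where $c=1$, cannot be removed by terms of higher order. For $c=0$ both kinds of completion exist, as in [7, Examples 3.11 and 3.12]. ◇

## 3 Universality for Differential Equations

A *differential system* consists of finitely many equations

$$\Pi_l(x,\varphi(x),D\varphi(x))=0 \tag{5}$$

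for a germ $\varphi:(\mathbb R^d,0)\to\mathbb R^p$, together with the requirement that its Taylor polynomial of order four be $\lambda\Theta$. Here the $\Pi_l$ are real polynomials without constant term, $\Theta$ is a homogeneous quartic map (possibly zero), and $\lambda\in[0,1]$ is a parameter. Any other prescribed Taylor polynomial of order four can be subtracted from $\varphi$.

A *segment* is a family $\mathsf P_\lambda=(1-\lambda)\mathsf P_0+\lambda\mathsf P_1$, $\lambda\in[0,1]$, of admissible jets. We call it *strongly convex* if all its functions are strongly convex and only the Hessians of the constraints depend on $\lambda$.

**Theorem 3.1** *For every differential system there is a strongly convex segment such that, for all $r$ and $\lambda$,*

$$\mathsf P_\lambda\in S^r\iff\text{the system has a }C^{r+2}\text{ solution for the parameter }\lambda.$$

*Here $r+2=r$ for $r=\infty,\omega$. The dimensions $n,m$ are bounded in terms of $d$, $p$ and the number and degrees of the $\Pi_l$.* ◇

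The theorem is the combination of Lemmas 3.2 to 3.5. The first three remove the derivatives, the nonlinear equations and the linear equations in turn, so that only rank conditions remain. The last one builds a program that imposes these rank conditions and no others.

### 3.1 Rank systems

A *rank system* asks for germs $\gamma_1,\dots,\gamma_s:(\mathbb R^d,0)\to(\mathbb R,0)$ such that

- each $\gamma_i$ has a prescribed jet $q_i$,
- $\gamma_J$ has constant rank for each $J$ in a given family $\mathcal J$,
- $\gamma$ satisfies finitely many polynomial equations without constant term.

The quadratic parts of the $q_i$ may depend affinely on $\lambda$. Nothing else depends on $\lambda$. The system is *pure* if it has no equations. Two systems are *equivalent* if, for all $r$ and $\lambda$, either both or neither have a $C^r$ solution. We use three elementary facts.

(R1) If the rows of $D\gamma_I(0)$ are independent and their span contains $D\gamma_j(0)$, then $(\gamma_I,\gamma_j)$ has constant rank if and only if $\gamma_j$ is a $C^r$ function of $\gamma_I$. In this situation, "$\gamma_j$ is a function of $\gamma_I$" is therefore a rank condition.

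(R2) A $C^r$ change of coordinates whose jet is the identity preserves jets, ranks and equations. So unknowns whose jets are distinct coordinate functions may be assumed to equal these coordinates.

(R3) Suppose a list of functions has rank at most $\rho$, and $k$ of them have independent differentials and vanish on a submanifold. Then the restriction of the list to that submanifold has rank at most $\rho-k$.

### 3.2 Eliminating derivatives and equations

**Lemma 3.2** *For each differential system there is a rank system which has a $C^r$ solution exactly when the differential system has a $C^{r+2}$ solution.* ◇

**Proof.** Use variables $(x,h)\in\mathbb R^{2d}$. Introduce unknowns $x_i,h_i,k_i$ with jets $x_i,h_i,x_i+h_i$. Introduce $\mathbb R^p$-valued unknowns $\varphi,\tilde\varphi,v_i$ with zero jets, and $w_{ij}$ with jets

$$\lambda\int_0^1(1-\tau)\,\partial_i\partial_j\Theta(x+\tau h)\,d\tau .$$

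Require $\varphi$ and $v$ to be functions of $x$, and $\tilde\varphi$ to be a function of $k$. Impose

$$k=x+h,\qquad \tilde\varphi=\varphi+\sum_ih_iv_i+\sum_{i,j}h_ih_jw_{ij},\qquad \Pi_l(x,\varphi,v)=0 .$$

By Taylor's formula, a $C^{r+2}$ solution of the differential system gives a $C^r$ solution of this one.

Conversely, take a $C^r$ solution, normalized by (R2). Setting $h=0$ shows that $\tilde\varphi$ is $\varphi(x+h)$. Differentiating once and twice in $h$ at $h=0$ gives $v=D\varphi$ and

$$\partial_i\partial_j\varphi(x)=(w_{ij}+w_{ji})(x,0).$$

The right side is $C^r$ with jet $\lambda\partial_i\partial_j\Theta$. So $\varphi$ is a $C^{r+2}$ solution with the required Taylor polynomial. □

**Lemma 3.3** *Each rank system is equivalent to one whose equations all have the form $\sum_{i\in I}\gamma_i=0$.* ◇

**Proof.** We shall add unknowns *modelled on* polynomials in the old ones. Their jets are obtained by substituting the old jets and truncating. This preserves the permitted dependence on $\lambda$.

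Negatives and copies of unknowns can be introduced by equations of the stated form. So all linear equations with integer coefficients are available. We also have $\alpha\beta=\frac12(\alpha+\beta)^2-\frac12\alpha^2-\frac12\beta^2$. After introducing unknowns for intermediate results, it remains to remove equations

$$\delta=\Phi(\gamma),\qquad \Phi(t)=c_1t+c_2t^2,$$

between two scalar unknowns.

Add a variable $\sigma$ and unknowns with jets $x_1,\dots,x_d,\sigma$. Require all previous unknowns to be functions of $x$. For each equation $\delta=\Phi(\gamma)$, add unknowns $\gamma^\pm$, $F^\pm$, $G$ modelled on $\gamma\pm\sigma$, $\frac12\Phi(\gamma\pm\sigma)$, $c_2\sigma^2$. Require $F^\pm$ to be a function of $\gamma^\pm$, and $G$ to be a function of $\sigma$. Replace the equation by

$$\gamma^\pm=\gamma\pm\sigma,\qquad \delta=F^++F^--G .$$

The models extend any solution of the old system to the new one.

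In a solution of the new system, normalized by (R2), we can write

$$F^\pm=\tfrac12\Phi(\gamma^\pm)+\varepsilon_\pm(\gamma^\pm),\qquad G=c_2\sigma^2+\varepsilon_0(\sigma).$$

Restriction to $x=0$ shows that $\varepsilon_\pm$ and $\varepsilon_0$ have zero jets. Now

$$\delta(x)-\Phi(\gamma(x))=\varepsilon_+(\gamma(x)+\sigma)+\varepsilon_-(\gamma(x)-\sigma)-\varepsilon_0(\sigma).$$

The values of $\gamma$ on a small ball form an interval containing $0$. Differentiating once and twice in $\sigma$ at $\sigma=0$ gives $\varepsilon_+'=\varepsilon_-'$ and $\varepsilon_+''=-\varepsilon_-''$ on this interval. If the interval is not $\{0\}$, it follows that $\varepsilon_\pm''=0$ there. In either case $\varepsilon_\pm$ vanish on it. Setting $\sigma=0$ yields $\delta=\Phi(\gamma)$. □

**Lemma 3.4** *Each rank system is equivalent to a pure one.* ◇

**Proof.** Let the equations be $\sum_{i\in I}\gamma_i=0$ for $I\in\mathcal E$. We may assume $s\ge3$. If $\sum_{i\in I}Dq_i(0)\ne0$ for some $I\in\mathcal E$, there is never a solution, and we take the system asking for one function of constant rank with jet $x_1^2$.

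Otherwise use variables $(x,t)\in\mathbb R^{d+s}$. Take unknowns $G_i$ with jets $q_i(x)-t_i$. For each nonempty $I\subset\{1,\dots,s\}$, take an unknown $T_I$ with jet $\sum_{i\in I}t_i$. Require:

(a) $T_{I\cup I'}$ is a function of $T_I,T_{I'}$ whenever $I,I'$ are disjoint;

(b) $T_I$ is a function of $G_1,\dots,G_s$ for $I\in\mathcal E$;

(c) $(G_i,T_{\{i\}})_{i\in J}$ has constant rank for $J\in\mathcal J$.

A solution $\gamma$ of the old system gives the solution $G_i=\gamma_i(x)-t_i$, $T_I=\sum_{i\in I}t_i$.

Conversely, take a solution of the new system. By (R2), assume $T_{\{i\}}=t_i$. By (a), $T_I$ depends only on the $t_i$ with $i\in I$. For distinct $i,j\in I$, it depends on $t_i,t_j$ only through $T_{\{i,j\}}$. Hence

$$\partial_iT_I/\partial_jT_I=\rho_{ij}(t_i,t_j),$$

with $\rho_{ij}$ independent of $I$ and $\rho_{ij}(0,0)=1$. For distinct $i,j,k$ we get $\rho_{ij}=\rho_{ik}/\rho_{jk}$. Setting $t_j=t_k=0$ shows that $a_i(t_i):=\rho_{ik}(t_i,0)$ is independent of $k\neq i$. Setting only $t_k=0$ then gives $\rho_{ij}=a_i(t_i)/a_j(t_j)$.

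The $T_I$ have linear jets, so $a_i(0)=1$ and $a_i'(0)=0$. Thus $\tau_i=\int_0^{t_i}a_i$ defines a $C^r$ change of coordinates whose jet is the identity. The derivatives $\partial T_I/\partial\tau_i$, $i\in I$, coincide. So $T_I$ is an invertible function of $\sum_{i\in I}\tau_i$.

By the implicit function theorem, $\{G=0\}$ is the graph $\tau=\gamma(x)$ of a $C^r$ map with jet $q$. For $I\in\mathcal E$, condition (b) makes $T_I$ vanish on this graph, so $\sum_{i\in I}\gamma_i=0$. The rank in (c) is $|J|+\operatorname{rank}Dq_J(0)$. By (R3), $\gamma_J$ has rank at most $\operatorname{rank}Dq_J(0)$, hence constant rank. □

### 3.3 Constructing the program

**Lemma 3.5** *For each pure rank system there is a strongly convex segment such that $\mathsf P_\lambda\in S^r$ exactly when the system has a $C^r$ solution for $\lambda$.* ◇

**Proof.** We may assume $\emptyset\in\mathcal J$. Put $N=d+s\ge2$ and $\xi=(x,w)\in\mathbb R^N$. Call $q_i(x)+w_i$ and $w_i$ the *basic functions* of index $i$, and call their linear parts the *basic forms*.

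*Step 1: directions and forms.* For $J\in\mathcal J$, let

$$L_J=\{(x,w)\mid Dq_J(0)x=0,\ w_J=0\}.$$

No basic form of index $i\notin J$ vanishes identically on $L_J$, since it involves $w_i$. Choose a basis of $L_J$ consisting of vectors at which none of these forms vanishes. Let $\mathcal V$ be the union of these bases over $J\in\mathcal J$. Each $v\in\mathcal V$ determines its set $J$ as the zero set of its $w$-part. So the vectors in $\mathcal V$ are pairwise nonparallel. There are at least two, since $\emptyset\in\mathcal J$.

Let $v^\perp$ be the space of linear forms vanishing at $v$. We choose forms $p_{v1},\dots,p_{vN}\in v^\perp$ for each $v\in\mathcal V$. They are listed in a fixed order after the basic forms and have three properties:

(α) $p_{v1},\dots,p_{vN}$ are the vertices of a simplex in $v^\perp$ with $0$ in its interior;

(β) $p_{vj}(v')\ne0$ for $v'\in\mathcal V\setminus\{v\}$;

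(γ) if $p_{vj}$ lies in the span of some earlier forms, then this span contains $v^\perp$.

To obtain them, start with (α). Then move the forms slightly, one after another, each time avoiding finitely many proper subspaces of $v^\perp$.

Let $v$ belong to $J$. Extend a maximal independent set of basic forms with index in $J$ to a basis of $v^\perp$. Expand $p_{vj}$ in this basis, and replace the basic forms of that independent set by the corresponding basic functions. Call the result $h_{vj}$. Its linear part is $p_{vj}$.

*Step 2: the jet.* The variables are $Z=(\xi,z_1,z_2)\in\mathbb R^{N+2}$. The objective is $z_2-z_1+\frac12\|Z\|^2$. As preliminary constraint functions take

$$z_1,\quad z_2,\quad\text{the basic functions},\quad h_{vj}(\xi)+z_1-z_2\quad(v\in\mathcal V,\ 1\le j\le N). \tag{6}$$

MFCQ holds with a vector $e$ that has $x=0$, all $w_i=-1$, $z_2=-1$ and $z_1$ sufficiently negative.

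The $z$-components of the multiplier equation force the multipliers of $z_1,z_2$ to vanish and those of the last group in (6) to sum to $1$. The $\xi$-component says that the corresponding combination of basic forms and forms $p_{vj}$ is zero. By (α), each $v$ yields a multiplier supported on its own $N$ constraints.

Compose the functions (6) with the analytic local diffeomorphism $Z\mapsto Z-\mu\|Z\|^2e$. Let the resulting jets be the constraints of $\mathsf P_\lambda$. The $i$-th jet changes by $\mu|A_ie|\,\|Z\|^2$. For large $\mu$, all functions are strongly convex for all $\lambda\in[0,1]$, so (2) holds.

The composition changes neither $\mathcal I$ nor any rank condition. By Lemma 2.2, $\mathsf P_\lambda\in S^r$ if and only if the jets (6) have a $C^r$ completion with constant rank on every member of $\mathcal I$.

*Step 3: the family $\mathcal I$.* Let $u=(\xi,z_1,z_2)\in K(y)$. From $y^{\mathsf T}Au=0$ we get $z_1=z_2$. So all forms with positive multiplier vanish at $\xi$. The last of them is some $p_{vj}$, and it lies in the span of the others. By (γ), $\xi\in\mathbb Rv$. Conversely, every $u$ with $\xi\in\mathbb Rv$ and $z_1=z_2$ lies in some $K(y)$.

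For $v$ belonging to $J$, let $I_v$ consist of the basic constraints with index in $J$ and the $N$ constraints containing $h_{v1},\dots,h_{vN}$. By (α) and (β), the members of $\mathcal I$ and their ranks at $0$ are as follows.

| Member of $\mathcal I$ | Rank at $0$ |
|---|---|
| $I_v$ | $N$ |
| $I_v$ together with $z_1,z_2$ | $N+1$ |
| all constraints except $z_1,z_2$ | $N+1$ |

*Step 4: a solution gives a stable completion.* Let $\gamma$ solve the rank system. Replace $q_i$ by $\gamma_i$ everywhere in (6). The basic functions with index in $J$ then have constant rank $|J|+\operatorname{rank}Dq_J(0)$. Together with the forms that completed the basis of $v^\perp$, they have rank at most $N-1$, and the $h_{vj}$ are linear combinations of these functions. So the first two ranks in the table are not exceeded near $0$. Neither is the third, since those constraints depend only on $\xi$ and $z_1-z_2$.

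*Step 5: a stable completion gives a solution.* Take a completion of (6) with the ranks in the table. By the second line, for each $v$ there is a continuous vector field, equal to $(v,0,0)$ at $0$, that is annihilated by the differentials of the constraints in that line. For fixed $J$, this gives $\dim L_J$ independent fields. So the completed basic constraints with index in $J$, together with the completions of $z_1,z_2$, have rank at most

$$N+2-\dim L_J=\operatorname{rank}Dq_J(0)+|J|+2 .$$

By (R2), take the completions of $w_1,\dots,w_s,z_1,z_2$ as coordinates. Let $\gamma_i$ be the restriction of the completion of $q_i+w_i$ to $\{w=0,\ z=0\}$. It has jet $q_i$. By (R3), $\gamma_J$ has rank at most $\operatorname{rank}Dq_J(0)$. So $\gamma$ solves the rank system. □

In each of the four lemmas, the size of the new object is bounded in terms of the size and degrees of the old one, whatever the coefficients. This proves Theorem 3.1. □

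## 4 Characterization of the Traces of $S^r$

The *trace* of $S^r$ on a segment is the set $\{\lambda\in[0,1]\mid\mathsf P_\lambda\in S^r\}$.

**Theorem 4.1** *Let $\Lambda\subset[0,1]$.*

*(i) For $2\le r\le\infty$, the set $\Lambda$ is a trace of $S^r(n,m)$ for some $n,m$ if and only if it is a Suslin set.*

*(ii) The set $\Lambda$ is a trace of $S^\omega(n,m)$ for some $n,m$ if and only if it is an $F_\sigma$ set.*

*In both cases the segment can be chosen strongly convex, with $n,m$ bounded by a number that depends only on $r$.* ◇

### 4.1 Necessity

By the Tarski-Seidenberg theorem, the admissible jets split into finitely many semialgebraic sets on each of which $\mathcal I$ and the numbers $\rho_J=\operatorname{rank}A_J$ are constant. Fix one such set. By Lemma 2.2, a jet in it belongs to $S^r$ exactly when, for some $k\in\mathbb N$, its constraint part is the jet of a $C^r$ map $g$ with

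$$\operatorname{rank}Dg_J(x)\le\rho_J\qquad(J\in\mathcal I,\ \|x\|\le1/k). \tag{7}$$

For $r\le\infty$, condition (7) defines a closed subset of the Polish space $C^r(\mathbb R^n,\mathbb R^m)$, and taking the jet is continuous. So $S^r$ is Suslin.

For $r=\omega$, we may also require that $g$ extend holomorphically to the complex ball of radius $2/k$ and be bounded there by $k$. By Montel's theorem, the jets of these maps form a compact set. Semialgebraic sets are $F_\sigma$, so $S^\omega$ is $F_\sigma$.

Both properties pass to traces. For the converse statements, Theorem 3.1 reduces our task to finding differential systems that are solvable exactly for $\lambda\in\Lambda$.

### 4.2 Coding a $G_\delta$ set by three numbers

**Lemma 4.2** *For every $G_\delta$ set $G\subset[0,1]^2$ there are $c_1,c_2,c_3\in\mathbb R$ such that the functions*

$$\psi_\nu(\lambda,w)=(\lambda-\cos4^\nu c_1)^2+(w-\cos4^\nu c_2)^2+\cos4^\nu c_3,\qquad\nu=0,1,2,\dots,$$

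*have the following property. If $z\in G$, then $\psi_\nu(z)<0$ for infinitely many $\nu$. If $z\in\mathbb R^2\setminus G$, then $\psi_\nu(z)>0$ for all large $\nu$.* ◇

**Proof.** If $G=\emptyset$, take $c_3=0$. Otherwise write $G=\bigcap_jU_j$ with decreasing open sets $U_j\subset\mathbb R^2$, and put

$$\delta_j(z)=\min\{2^{-6},\operatorname{dist}(z,\mathbb R^2\setminus U_j)\}.$$

Let $Z_l\subset[0,1]^2$ be a finite $2^{-l-1}$-net. Consider all triples $(j,l,z)$ with $z\in Z_l$ and $3\le2^l\delta_j(z)\le9$. They have $l\ge6$. To each triple assign the *small* and the *large* closed disc about $z$, of radii $2^{-l-1}$ and $2^{-l+1}$.

A point $z'\in G$ lies in a small disc for every $j$: choose $l$ with $4\le2^l\delta_j(z')<8$ and a nearest point of $Z_l$. On a large disc we have $1\le2^l\delta_j\le11$. At a point outside $G$, only finitely many $\delta_j$ are positive, and each of them allows only finitely many $l$. So such a point lies in the large discs of only finitely many triples.

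Enumerate the triples as $(j_k,l_k,z^k)$, $k\ge1$. Put $\nu_1=0$, $\nu_{k+1}=\nu_k+l_k$ and

$$c_3=2\pi\sum_k4^{-\nu_k-1}.$$

If $\nu$ is none of the $\nu_k$, the fractional part of $4^\nu c_3/2\pi$ is at most $1/12$, so $\psi_\nu>0$ everywhere. For $\nu=\nu_k$, it is $\frac14+\varepsilon$ with $\frac14\le4^{l_k}\varepsilon\le\frac13$. Then $\cos4^\nu c_3=-\sin2\pi\varepsilon=-R_k^2$ with $1\le2^{l_k}R_k\le\frac32$.

For $i=1,2$, let the base-4 digits of $c_i/2\pi$ in the places $\nu_k+1,\dots,\nu_{k+1}$ be the first $l_k$ digits of $(\arccos z_i^k)/2\pi$. Then $(\cos4^{\nu_k}c_1,\cos4^{\nu_k}c_2)$ lies within $9\cdot4^{-l_k}\le2^{-l_k-2}$ of $z^k$. Hence $\psi_{\nu_k}$ is negative on the $k$-th small disc and positive outside the $k$-th large disc. □

Below, complex unknowns stand for pairs of real ones. We write

$$\Psi(\lambda,w,\zeta)=(\lambda-\operatorname{Re}\zeta_1)^2+(w-\operatorname{Re}\zeta_2)^2+\operatorname{Re}\zeta_3 .$$

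If $\Lambda$ is Suslin, we apply Lemma 4.2 to a $G_\delta$ set that projects onto $\Lambda$. This gives

$$\lambda\in\Lambda\iff\text{for some }w\in\mathbb R,\ \ \psi_\nu(\lambda,w)\le0\text{ for infinitely many }\nu. \tag{8}$$

### 4.3 Finite smoothness

Let $r<\infty$ and $\kappa=r+2$. The highest derivative of a $C^\kappa$ function may approach its value at $0$ arbitrarily slowly. We use this to express the words "infinitely many" in (8).

The curve

$$\hat\Gamma(\sigma)=(4^\sigma,\ e^{2\pi i\sigma},\ e^{ic_14^\sigma},\ e^{ic_24^\sigma},\ e^{ic_34^\sigma})$$

satisfies $\hat\Gamma'=V(\hat\Gamma)$ for a polynomial vector field $V$. Consider the following equations for functions $C,S,w,\theta,\beta,v,W_1,W_2$ and $\Gamma=(E,\zeta_0,\zeta_1,\zeta_2,\zeta_3)$ of a large real variable $t$:

$$\begin{gathered}
C'=-S,\quad S'=C,\quad C^2+S^2=1,\quad w'=0,\quad \Gamma'=\theta V(\Gamma),\\
(1+C)\,(\Gamma-\hat\Gamma(0),\ \beta)=SW_1,\\
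(1-C)\,(\zeta_0-1,\ \Psi(\lambda,w,\zeta)+v^2,\ \beta E-1)=SW_2 .
\end{gathered} \tag{9}$$

We turn (9) into a differential system in one variable $x$ by setting $t=-\log|x|$. Represent $\beta$ by $\varphi_\beta=x^\kappa\beta$, and every other unknown $a$ by $\varphi_a=x^Ma$, where the integer $M$ is fixed below. Then $a'=(M\varphi_a-x\,d\varphi_a/dx)/x^M$, and similarly for $\beta$. All these unknowns get the Taylor polynomial zero.

Add an unknown $\mu$ with $x\,d\mu/dx=4\mu$ and Taylor polynomial $\lambda x^4$. This forces $\mu=\lambda x^4$, so we may replace $\lambda$ by $\mu/x^4$ in (9). Multiplying by a high power of $x$ gives equations of the form (5).

*A $C^\kappa$ solution implies $\lambda\in\Lambda$.* Its restriction to $x>0$ solves (9). So $w$ is constant and $(C,S)=(\cos(t-t_0),\sin(t-t_0))$. At the times $t_0+2k\pi$ we have $\Gamma=\hat\Gamma(0)$ and $\beta=0$. By uniqueness for ordinary differential equations, $\Gamma(t)=\hat\Gamma(\sigma(t))$ with $\sigma'=\theta$.

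At the times $t_0+(2k+1)\pi$, the last line of (9) shows that $\sigma$ is an integer $\sigma_k$, that $\psi_{\sigma_k}(\lambda,w)\le0$, and that $\beta=4^{-\sigma_k}$.

The zeros of $\varphi_\beta$ accumulate at $0$, so its Taylor polynomial of order $\kappa$ vanishes. Therefore $\beta(t)\to0$, and hence $\sigma_k\to\infty$. By (8), $\lambda\in\Lambda$.

*If $\lambda\in\Lambda$, there is a $C^\kappa$ solution.* Take $w$ as in (8). For large $k$, let $\sigma_k$ be the largest $\nu\le k$ with $\psi_\nu(\lambda,w)\le0$. Then $\sigma_k\to\infty$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_k(t)=\chi(t-(2k+1)\pi)$ and

$$\sigma=\sum_k\sigma_k\chi_k,\qquad\beta=\sum_k4^{-\sigma_k}\chi_k,\qquad v=\sum_k\sqrt{-\psi_{\sigma_k}(\lambda,w)}\,\chi_k .$$

Let $C=\cos t$, $S=\sin t$, $\theta=\sigma'$ and $\Gamma=\hat\Gamma(\sigma)$.

The vector multiplied by $1+C$ in (9) vanishes within distance $1$ of the even multiples of $\pi$. The vector multiplied by $1-C$ vanishes within distance $1$ of the odd multiples. Multiplying them by $\cot(t/2)$ and $\tan(t/2)$, respectively, gives smooth functions $W_1,W_2$ for which (9) holds.

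We have $0\le\sigma\le t$, and each derivative of $\sigma$ is $O(t)$. So all unknowns and their derivatives up to order $\kappa$ are $O(e^{Lt})$, with $L$ depending only on $\kappa$. Fix $M>L+\kappa$.

The $j$-th derivative of $x^Ma(-\log|x|)$ is $x^{M-j}$ times a fixed linear combination of $a,a',\dots,a^{(j)}$. For $j\le\kappa$ it tends to $0$ as $x\to0$. The same holds for $x^\kappa\beta(-\log|x|)$, because $\beta$ and all its derivatives tend to $0$. Thus these functions extend to $C^\kappa$ germs whose derivatives up to order $\kappa\ge4$ vanish at $0$. Together with $\mu=\lambda x^4$, they solve the differential system.

The size and degrees of this system depend only on $r$. This proves Theorem 4.1 for finite $r$.

### 4.4 Smooth and analytic completions

In the two remaining cases we store sequences in Taylor coefficients.

**Lemma 4.3** *Consider finitely many polynomial relations $R_l(\lambda,a_\nu,a_{\nu+1})=0$, $\nu\ge0$, for a sequence of real vectors $a_\nu$, with some components of $a_0$ prescribed. There is a differential system such that, for each $\lambda\in[0,1]$,*

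*(i) it has a $C^\infty$ solution if and only if the relations have a solution;*

*(ii) it has an analytic solution if and only if the relations have a solution of at most exponential growth.*

*Its size and degrees are bounded in terms of those of the relations.* ◇

**Proof.** Use variables $(x_1,x_2,z)$. As above, introduce an unknown $\mu$, independent of $x_1,x_2$, that is forced to equal $\lambda z^4$. All other unknowns get the Taylor polynomial zero.

A scalar sequence $(a_\nu)$ is represented by an unknown $U$ with $\partial_{x_1}U=\partial_{x_2}U=0$ and $U=zU_1$, where $U_1$ is a further unknown. The Taylor series of $U$ then has the form $\sum_{\nu\geq0} a_\nu z^{\nu+6}$. We need the following operations.

- Linear combinations are given by linear equations.
- The constant sequences $1$ and $\lambda$ are given by $(1-z)U=z^6$ and $(1-z)U=z^2\mu$.
- The shifted sequence $U^+$ is given by $(z\partial_z-6)(U-zU^+)=0$. If $a_0$ is prescribed, we use $U-zU^+=a_0z^6$.
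- The termwise product $H$ of $U$ and $V$ is given by

$$U(x_1)V(x_2)-H(x_1x_2)=(x_1\partial_{x_1}-x_2\partial_{x_2})W, \tag{10}$$

where $W$ is a new unknown with $\partial_zW=0$.

The substitutions in (10) are available: for $k\in\{x_1,x_2,x_1x_2\}$, the identity $F=U(k)$ is expressed by $\partial_zF=0$ and $F-U=(k-z)F_1$. The function $F_1=\int_0^1U'(z+\tau(k-z))\,d\tau$ vanishes to order at least five, as required.

Evaluate each $R_l$ by these operations. Express $R_l=0$ by (10) for the product $R_l\cdot1$, with $H=0$.

The Taylor series of the right side of (10) contains no monomials $x_1^jx_2^j$. So the coefficients of any smooth solution satisfy the relations. They grow at most exponentially if the solution is analytic.

Conversely, take a solution of the relations. Represent its components and all intermediate products by smooth functions, using Borel's lemma. In the case of exponential growth, use the convergent series instead. Define shifts and linear combinations by their equations. It remains to solve (10).

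The left side has a Taylor series $\sum_{j\ne l}b_{jl}x_1^jx_2^l$ of order at least twelve. Take $W$ with Taylor series $\sum_{j\ne l}b_{jl}x_1^jx_2^l/(j-l)$. In the analytic case this series converges, and we are done.

In the smooth case an error $B$ remains that is flat at $0$. We may take it compactly supported. Using a partition of unity homogeneous of degree zero, split it into smooth flat functions $B_1+B_2$, supported in $|x_2|\le2|x_1|$ and $|x_1|\le2|x_2|$, respectively. Put

$$W_0=\int_0^\infty\big[B_1(e^{-t}x_1,e^tx_2)-B_2(e^tx_1,e^{-t}x_2)\big]\,dt .$$

By the support conditions and flatness, the derivatives of order $j$ of the integrand are $O(e^{jt}(e^{-t}\|x\|)^l)$ for every $l$. So $W_0$ is smooth and flat. Differentiating under the integral gives $(x_1\partial_{x_1}-x_2\partial_{x_2})W_0=B$. Thus $W+W_0$ solves (10). □

**End of the proof of Theorem 4.1.** The relations $\zeta_{j,\nu+1}=\zeta_{j,\nu}^4$ with $\zeta_{j,0}=e^{ic_j}$ make $\psi_\nu(\lambda,w)=\Psi(\lambda,w,\zeta_\nu)$ a polynomial in the unknown sequences.

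*The case $r=\infty$.* Let $\Lambda$ be Suslin. Add the relations

$$w_{\nu+1}=w_\nu,\qquad (k_{\nu+1}^2-k_\nu^2+1)\,\big(\psi_\nu(\lambda,w_\nu)+v_\nu^2\big)=0 .$$

The numbers $k_\nu^2$ cannot decrease by $1$ forever. So every solution has $\psi_\nu\le0$ infinitely often. Conversely, if this happens for some $w$, let $k_\nu^2$ be the distance from $\nu$ to the first such index $\nu'\ge\nu$, and let $v_\nu^2=\max\{0,-\psi_\nu\}$. This is a solution. By (8), the relations are solvable exactly for $\lambda\in\Lambda$.

*The case $r=\omega$.* Let $\Lambda$ be $F_\sigma$, and apply Lemma 4.2 to $G=([0,1]\setminus\Lambda)\times\{0\}$. Add the relations

$$k_{\nu+1}=k_\nu-1,\qquad (k_\nu-v_\nu^2)\,\big(\psi_\nu(\lambda,0)-v_\nu^2\big)=0,$$

with $k_0$ free. They are solvable exactly when $\psi_\nu(\lambda,0)\ge0$ for all large $\nu$, that is, when $\lambda\in\Lambda$. All solutions grow at most linearly.

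In both cases, Lemma 4.3 and Theorem 3.1 complete the proof. □

## 5 Consequences and Related Stability Concepts

### 5.1 Necessary Second-Order Conditions

Conditions such as (2), (4) or the injectivity conditions of [7] consist of polynomial relations and quantifiers over vectors. They define semialgebraic sets of jets. Countable conjunctions and disjunctions of such conditions define Borel sets.

**Corollary 5.1** *For each $2\le r\le\infty$ there are $n,m$ such that $S^r(n,m)$ is not a Borel set. In these dimensions, every Borel condition on the jet that is necessary for stability of $C^r$ programs is also satisfied by some strongly convex admissible jet that has no stable $C^r$ completion.* ◇

**Proof.** Apply Theorem 4.1 to a Suslin set $\Lambda$ that is not Borel. The trace of any Borel set containing $S^r$ is a Borel set containing $\Lambda$, so it is strictly larger than $\Lambda$. □

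For analytic programs the sharpest necessary condition is Borel. In general it is still not semialgebraic, since $\mathbb Q\cap[0,1]$ occurs as a trace.

### 5.2 Dependence on Smoothness

The sharpest sufficient condition, in Theorem 2.3(i), is the same for all $r$. The sharpest necessary condition is not.

**Corollary 5.2** *For each finite $r\ge2$, some strongly convex admissible jet has a stable $C^r$ completion but no stable $C^{r+1}$ completion. Some strongly convex admissible jet has a stable $C^\infty$ completion but no stable analytic one.* ◇

**Proof.** Apply Theorem 3.1 with $\Theta=0$ to $\varphi^3=x^{3r+7}$. The only real solution is $C^{r+2}$ but not $C^{r+3}$. For the second statement, apply Lemma 4.3 and Theorem 3.1 to $a_{\nu+1}=a_\nu^2$ with $a_0=2$. □

### 5.3 The Aubin Property

Under MFCQ and (2), the map $X$ is locally single-valued and continuous by Kojima's theorem [8]. For completions of admissible jets, its Aubin property therefore coincides with stability. All results above hold for that property as well.

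**Comment.** The dimensions produced by our construction are very large, and we have not tried to reduce them. By Theorem 2.3, the part of $S^r$ with $m-\operatorname{rank}A\le1$ is semialgebraic. We do not know the smallest value of $m-\operatorname{rank}A$ for which this fails.
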